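# A geometric proof of the spherical approximation to the Padé pole density in stable noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barone showed that the Padé pole of two complex observations in spherical $\alpha$-stable noise approximately follows a spherical location model, when the signal is weak and its pole is near the unit circle. A short, self-contained proof of this theorem is given. For every spherical noise, the law of the pole is obtained by comparing the areas of two disks. Stability is needed only to evaluate a planar density near the origin. The error estimate is relative and uniform on the whole plane, so the local power of the location tests carries over to the exact pole model.

*Key words:* Padé approximants; spherical distributions; stable noise; multivariate location

## Introduction

Deciding whether noisy complex data contain a signal is a location problem. For spherical $\alpha$-stable noise, Barone [1] proposed to replace each pair of observations by the pole of its Padé approximant, and to apply the optimal rank tests of Hallin and Paindaveine [6] to the poles. The method rests on the main theorem of that paper, [1, Th. 4]. It says that a weak signal with pole near the unit circle acts, to first order, by translating the null density of the pole, and that this density has the regularity required in [6].

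The proof in [1] transforms the four-dimensional density of the data by two changes of variables and differentiates the resulting integrals with respect to the signal-to-noise ratio (SNR). It uses a decomposition of a quadratic form from [2]. It also takes from Nolan [8] the Bessel representation of the stable amplitude density, its behaviour at zero, and a negative moment.

None of these tools is needed here. By the four-dimensional form of Archimedes' hat-box theorem (see e.g. [9]), one complex coordinate of the noise is uniform on a disk once the norm of the noise is fixed. The event that the observed pole lies beyond a given chordal distance from the true pole is a smaller disk, bounded by a circle of Apollonius. Its probability is therefore a ratio of areas. This gives the pole density, and the constant $\Gamma(1+2/\alpha)$ of the theorem appears as $2\int_0^\infty re^{-r^\alpha}dr$.

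Related formulas are known. The null density was found in [4] for Gaussian noise and in [3, Th. 2] for spherical noise. The Gaussian case with a signal is [2, Lemma 1.3]; see also [5]. An integral formula equivalent to (3) below occurs within the proof in [1]. Our contribution is the derivation through the identity (2), together with the uniform error estimate.

Section 1 defines the statistics and recalls their universality. Section 2 contains the whole proof of the main theorem. Section 3 draws the consequences for the location tests.

## 1. Invariance properties of the Padé parameters

Random quantities are written in bold, and $\mathbb C^n$ is identified with $\mathbb R^{2n}$. The data are
$$\mathbf a=(\mathbf a_0,\dots,\mathbf a_{n-1})=s+\sigma\mathbf e,\qquad n=2p,\quad\sigma>0 .$$
The noise $\mathbf e$ has a spherical density. Thus its law is preserved by unitary maps, and $\mathbf e/\|\mathbf e\|$ is uniform on the unit sphere and independent of $\|\mathbf e\|$.

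Let $\sum\mathbf b_kz^{-k}$ be the formal reciprocal of $\sum\mathbf a_kz^{-k}$. The poles $\boldsymbol\xi_j$, the zeros $\boldsymbol\zeta_j$ and their residuals $\mathbf c_j,\mathbf d_j$ are defined by
$$\mathbf a_k=\sum_{j=1}^{p}\mathbf c_j\boldsymbol\xi_j^{\,k}\quad(0\le k<n),\qquad 
\mathbf b_{k+2}=\sum_{j=1}^{p-1}\mathbf d_j\boldsymbol\zeta_j^{\,k}\quad(0\le k<n-2).$$
Almost surely these equations determine them up to order (see e.g. [7]), and we list them in random order. The following statement collects [1, Ths. 1–3], and its scaling argument is the one used there. Section 2 does not depend on it.

**Proposition 1.** *If $s=0$, the joint law of the poles, the zeros, $\mathbf c/\|\mathbf c\|$ and $\mathbf d/\|\mathbf d\|$ is the same as for standard Gaussian data. Each pole, zero and residual, normalized or not, has a spherical law in $\mathbb C$.*

*Proof.* For nonzero $u,\eta\in\mathbb C$, the substitution $a_k\mapsto u\eta^ka_k$ gives $b_k\mapsto u^{-1}\eta^kb_k$, and hence
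$$(\xi_j,\zeta_j,c_j,d_j)\mapsto(\eta\xi_j,\ \eta\zeta_j,\ uc_j,\ u^{-1}\eta^2d_j).$$
Taking $u>0$ and $\eta=1$ shows that the statistics in the first claim depend only on $\mathbf a/\|\mathbf a\|$, which is uniform on the sphere. For $|u|=|\eta|=1$ the substitution is unitary and preserves the law of $\mathbf a$. This gives the second claim. $\square$

## 2. Density of the pole and its spherical approximation

From now on $n=2$ and $s=c\,(1,\xi)$. The true pole is $\xi$, the SNR is $\rho=|c|^2/\sigma^2$, and the observed pole is $\mathbf z=\mathbf a_1/\mathbf a_0$. Put
$$h_0(z)=\frac1{\pi(1+|z|^2)^2},\qquad t(z)=\frac{|z-\xi|^2}{(1+|z|^2)(1+|\xi|^2)},$$
$$\lambda=\rho\,(1+|\xi|^2),\qquad S(y)=\Pr(|\mathbf e_0|^2>y).$$
The number $t(z)\in[0,1]$ is the squared chordal distance from $z$ to $\xi$.

**Lemma 1.** *For every spherical noise density,*
$$\mathbf w:=\frac{\mathbf z-\xi}{1+\bar\xi\mathbf z}\ \overset{d}{=}\ \frac{\mathbf e_1}{\sqrt\lambda+\mathbf e_0},\qquad t(\mathbf z)=\frac{|\mathbf w|^2}{1+|\mathbf w|^2},\tag{1}$$
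*and*
$$\Pr\big(t(\mathbf z)>x\big)=(1-x)\,S(\lambda x),\qquad 0<x<1.\tag{2}$$
*If $q=-S'$ exists and is continuous on $[0,\infty)$, the pole has density*
$$h(z)=h_0(z)\,\big[S(\lambda t)+\lambda(1-t)\,q(\lambda t)\big],\qquad t=t(z).\tag{3}$$

*Proof.* Multiplying the data by a nonzero complex constant does not move the pole, so we may take $\sigma=1$ and $c=\sqrt\rho$. The unitary map
$$(a_0,a_1)\mapsto\frac{(a_0+\bar\xi a_1,\ a_1-\xi a_0)}{\sqrt{1+|\xi|^2}}$$
sends $s$ to $(\sqrt\lambda,0)$, and preserves norms and the law of the noise. This gives (1).

We compute (2) from the ratio $\mathbf e_1/(\sqrt\lambda+\mathbf e_0)$, conditioning on $\|\mathbf e\|=R$. Then $\mathbf e_0$ is uniform on the disk $D$ of radius $R$ about $0$. Indeed, its law is rotation invariant. Moreover, by normalizing a Gaussian vector, $|\mathbf e_0|^2/R^2$ has the law of $\mathbf x/(\mathbf x+\mathbf y)$ with $\mathbf x,\mathbf y$ independent standard exponentials, and this is uniform on $(0,1)$.

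Since $|\mathbf e_1|^2=R^2-|\mathbf e_0|^2$, the event in (2) becomes
$$(1-x)(R^2-|\mathbf e_0|^2)>x\,|\sqrt\lambda+\mathbf e_0|^2,$$
or equivalently
$$|\mathbf e_0+x\sqrt\lambda|^2<(1-x)(R^2-\lambda x).$$
The second inequality describes a disk, possibly empty, and the first shows that this disk lies in $D$. The ratio of the two areas is
$$(1-x)\Big(1-\frac{\lambda x}{R^2}\Big)_+=(1-x)\Pr\big(|\mathbf e_0|^2>\lambda x\ \big|\ \|\mathbf e\|=R\big).$$
Averaging over $R$ proves (2).

By (2), $t(\mathbf z)$ has density $L(x)=S(\lambda x)+\lambda(1-x)q(\lambda x)$, which equals $1$ when $\lambda=0$. For every $\lambda$, the angle $\arg\mathbf w$ is uniform and independent of $t(\mathbf z)$, because $\mathbf e_1$ can be multiplied by any phase in (1). The pair $(t(\mathbf z),\arg\mathbf w)$ determines $\mathbf z$ through a map depending only on $\xi$. Hence $L(t(z))$ is the density of $\mathbf z$ with respect to its law in the absence of signal.

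That null law does not depend on $\xi$. Taking $\lambda=\xi=0$ above, it is rotation invariant with $\Pr(|\mathbf z|>r)=1/(1+r^2)$. Its density is therefore $h_0$, and (3) follows. $\square$

Now let the noise be spherical $\alpha$-stable, with $0<\alpha\le2$:
$$E\,e^{i\omega\cdot\mathbf e}=e^{-(\|\omega\|/2)^\alpha},\qquad\omega\in\mathbb R^4.\tag{4}$$
Any other scale is absorbed in $\sigma$. For $\alpha=2$ the data have covariance $\frac{\sigma^2}2I_4$. The next statement is [1, Th. 4], with the error of the approximation made precise.

**Theorem 1.** *Assume (4) and put $\kappa=\Gamma(1+2/\alpha)$. For $\rho\to0$ and $|\xi|\to1$, the pole density $h$ is approximated by the spherical density*
$$\tilde h(z)=\frac1{\pi\,(1+|z-\kappa\rho\xi|^2)^2}.$$
*More precisely, as $\rho\to0$, uniformly for $z\in\mathbb C$ and $\xi$ in bounded sets,*
$$\frac{h(z)-\tilde h(z)}{h_0(z)}=\kappa\rho\,(|\xi|^2-1)\,\frac{|z|^2-1}{|z|^2+1}+O(\rho^2).\tag{5}$$
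*The radial function $f(r)=(1+r^2)^{-2}$ of $\tilde h$ satisfies*
$$\nu_1=\int_0^\infty rf(r)\,dr=\frac12,\qquad\int_0^\infty\big[(f^{1/2})'(r)\big]^2\,r\,dr=\frac13.\tag{6}$$

*Proof.* The density $q(y)$ of $|\mathbf e_0|^2$ is $\pi$ times the planar density of $\mathbf e_0$ at the point $\sqrt y$. Fourier inversion in the plane, with $\omega=2v$, gives the continuous function
$$q(y)=\frac1\pi\int_{\mathbb R^2}\cos(2\sqrt y\,v_1)\,e^{-\|v\|^\alpha}dv .$$
In particular $q(0)=2\int_0^\infty re^{-r^\alpha}dr=\kappa$. Since $0\le1-\cos(2\sqrt y\,v_1)\le2yv_1^2$, we have
$$q(y)=\kappa+O(y),\qquad S(y)=1-\kappa y+O(y^2),$$
with constants depending only on $\alpha$. Insert these in (3). As $0\le t\le1$, we get, uniformly in $z$,
$$\frac{h(z)}{h_0(z)}=1+\kappa\lambda(1-2t)+O(\lambda^2)
=1+\kappa\rho\,\frac{(|\xi|^2-1)(|z|^2-1)+4\Re(\bar z\xi)}{1+|z|^2}+O(\rho^2).$$
On the other hand, with $\mu=\kappa\rho\xi$,
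$$\frac{\tilde h(z)}{h_0(z)}=\Big(1-\frac{2\Re(\bar z\mu)-|\mu|^2}{1+|z|^2}\Big)^{-2}
=1+\kappa\rho\,\frac{4\Re(\bar z\xi)}{1+|z|^2}+O(\rho^2).$$
This is also uniform in $z$, because $2|z|\le1+|z|^2$. Subtracting gives (5).

Finally let $x=r^2/(1+r^2)$. Then $dx=2rf(r)\,dr$ and $[(f^{1/2})']^2=4x(1-x)f$. The integrals in (6) become $\frac12\int_0^1dx=\frac12$ and $2\int_0^1x(1-x)\,dx=\frac13$. $\square$

*Remark 1.* The proof of Lemma 1 gives $S(y)=E(1-y/\|\mathbf e\|^2)_+$, so $E\|\mathbf e\|^{-2}=q(0)=\kappa$. The standardized radius $\sqrt2\,\|\mathbf e\|$ therefore has inverse second moment $\frac12\Gamma(1+2/\alpha)$. This is the value used in the proof of [1, Th. 4], so (4) is the normalization in which that theorem holds.

*Remark 2.* For Gaussian noise $S(y)=q(y)=e^{-y}$, and (3) reduces to [2, Lemma 1.3]. In that case (2) at $x=\frac12$ is the classical error probability $\frac12e^{-\lambda/2}$ for noncoherent detection of two orthogonal signals.

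## 3. Location tests on the poles

Consider the poles of $m$ independent copies of $(\mathbf a_0,\mathbf a_1)$, with noise (4), and let $\rho$ and $\xi$ depend on $m$. The uniformity in (5) lets us replace $h$ by $\tilde h$ for the whole sample.

**Corollary 1.** *If $\sqrt m\,\rho$ stays bounded and $|\xi|\to1$, the total variation distance between the laws with densities $h^{\otimes m}$ and $\tilde h^{\otimes m}$ tends to zero.*

*Proof.* Since $\tilde h/h_0\to1$ uniformly, (5) gives $\varepsilon:=\sup|h/\tilde h-1|=o(m^{-1/2})$. Also
$$\int \frac{h^2}{\tilde h}=1+\int\frac{(h-\tilde h)^2}{\tilde h}\le1+\varepsilon^2 .$$
Under $\tilde h^{\otimes m}$, the likelihood ratio $h^{\otimes m}/\tilde h^{\otimes m}$ thus has mean $1$ and variance at most $(1+\varepsilon^2)^m-1\to0$. So it tends to $1$ in $L^1$. $\square$

As in [1], the theory of the tests in the location model is quoted from [6]. The score $J_*(u)$ of a radial function $f_*$ is the value of $-f_*'/f_*$ at the $u$-quantile of the density proportional to $rf_*(r)$. For $f$ and for $e^{-r^2/2}$ the scores are
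$$J(u)=4\sqrt{u(1-u)},\qquad J_W(u)=\sqrt{-2\log(1-u)} .$$
Let $\mathcal P^{(m)}$ and $\mathcal W^{(m)}$ be the tests of [6, eq. (5)] with these two scores, at nominal level $\beta$ and with Tyler's scatter estimator. The second is the van der Waerden test.

Both scores are continuous on $(0,1)$ with all moments finite, and (6) gives assumptions (A1) and (A2') of [6]. Therefore [6, Props. 3 and 4] give the following, with norms and inner products taken in $L^2(0,1)$.

- Both tests have asymptotic level $\beta$.
- $\mathcal P^{(m)}$ is locally asymptotically maximin against shifts with radial function $f$.
- Under the density $h_0(z-\tau/\sqrt m)$, the statistic with score $J_*$ is asymptotically noncentral $\chi^2_2$, with noncentrality $|\tau|^2\langle J_*,J\rangle^2/(2\|J_*\|^2)$.

**Corollary 2** (cf. [1, Ths. 5 and 6]). *In the exact pole model, consider the alternatives $|\xi|=1$, $\kappa\rho\xi=\tau/\sqrt m$, with $\tau\in\mathbb C\setminus\{0\}$. Against these, $\mathcal P^{(m)}$ is locally asymptotically maximin at level $\beta$, and its asymptotic relative efficiency is*
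$$ARE(\mathcal P^{(m)},\mathcal W^{(m)})=\frac{\|J\|^2\|J_W\|^2}{\langle J,J_W\rangle^2}>1 .$$

*Proof.* By Corollary 1, the powers of any test under $h$ and under $\tilde h=h_0(\cdot-\tau/\sqrt m)$ differ by $o(1)$, uniformly for bounded $\tau$. So the quoted properties hold in the exact model. The efficiency is the ratio of the two noncentralities. It exceeds $1$ by the Cauchy–Schwarz inequality, because $J$ and $J_W$ are not proportional. $\square$

Here $\|J\|^2=8/3$ and $\|J_W\|^2=2$. Expanding $\sqrt u$ in powers of $1-u$ gives
$$\langle J,J_W\rangle=2\sqrt{2\pi}\sum_{k\ge0}(-1)^k\binom{1/2}{k}\Big(k+\frac32\Big)^{-3/2}\approx1.924 .$$
The efficiency is therefore approximately $1.44$, the value found in [1].

## References

[1] P. Barone, Bivariate one-sample optimal location test for spherical stable densities by Padé methods, arXiv:1404.4002 (2014).

[2] P. Barone, Kernel density estimation via diffusion and the complex exponentials approximation problem, arXiv:1206.0963 (2012).

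[3] P. Barone, On the universality of the distribution of the generalized eigenvalues of a pencil of Hankel random matrices, arXiv:1209.6543 (2012).

[4] P. Barone, On the distribution of poles of Padé approximants to the Z-transform of complex Gaussian white noise, *J. Approx. Theory* **132** (2005) 224–240.

[5] D. Gu, On the quotient of centralized and non-centralized complex Gaussian random variables, *J. Res. Natl. Inst. Stand. Technol.* **125** (2020).

[6] M. Hallin, D. Paindaveine, Optimal tests for multivariate location based on interdirections and pseudo-Mahalanobis ranks, *Ann. Statist.* **30** (2002) 1103–1133.

[7] P. Henrici, *Applied and Computational Complex Analysis*, vol. I, Wiley, New York, 1977.

[8] J. P. Nolan, Multivariate elliptically contoured stable distributions: theory and estimation, *Comput. Stat.* **28** (2013) 2067–2089.

[9] A. R. Voelker, J. Gosmann, T. C. Stewart, Efficiently sampling vectors and coordinates from the $n$-sphere and $n$-ball, Technical report, Centre for Theoretical Neuroscience, Waterloo, 2017.
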